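# Sharp Trade-off between Convergence and Variance in Estimating the Learning Capability of Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Rakshit related the convergence of a neural network trained by stochastic gradient descent (SGD) on the square loss to the variance of its parameters. This paper finds the exact relation. It covers every rule whose updates are nonnegative combinations of past stochastic gradients, including all prescribed schedules of learning rate, batch size and momentum. A rule that uses $N$ samples and converges as far as gradient flow does in time $\Theta$ has variance at least $S(\Theta)^2/N$. Here the action $S$ is the length of the flow, measured with the diffusion matrix. Plain SGD with an explicit schedule attains the bound asymptotically, and the least excess test loss of the last iterate is $S(\infty)^2/N+O(N^{-2}\log N)$. At condition number $\kappa$, the worst-case ratio to the statistical optimum is $\frac14\log\kappa+O(\log\log\kappa)$. Hence no schedule and no nonnegative momentum can remove the logarithms in the known last-iterate bounds.

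## I. Introduction

The learning capability of a network depends on how quickly training removes the initial error and on how much gradient noise remains in the parameters. Dutta and Rakshit [1] studied both for a network expanded in $K$ basis functions, using the diffusion metric of Fioresi *et al* [2]. Their main theorem estimates the determinant of the parameter covariance at equilibrium as $1/(\beta\det A)$, where $\beta$ is the inverse temperature and $A$ is the architecture-dataset matrix. From it they infer a trade-off with the convergence rate, and they go on to propose a relation between complexity and action. Their argument concerns one fixed temperature and assumes a Gaussian steady state. It gives no inequality that a training run must obey.

The same question is studied in the literature on the last iterate of SGD. With $N$ samples and noise variance $\sigma^2$, averaging the iterates reaches the asymptotically optimal excess loss $\sigma^2K/N$ [3, 4]. Ge *et al* [5] showed that the last iterate with step decay comes within a factor $\log N$ of this, or within the logarithm of a condition number. Pan *et al* [6] improved the variance term to $O(\sigma^2(\sum_j\sqrt{s_j})^2/N)$, where $s_j$ counts the eigenvalues of $A$ in the $j$-th dyadic band. The lower bounds in these papers cover polynomial decay, step decay, and schedules that ignore the horizon. They leave open whether some other schedule removes the logarithm.

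Recently, Bordelon and Mori [7] and Li *et al* [8] optimized schedules for power-law spectra through continuous-time descriptions of the loss; see also [9, 10]. For these spectra, Li *et al* also prove optimal rates for discrete SGD, up to constants. The optimal continuous schedule follows from a constant-speed principle, familiar from thermodynamic length [11], and the schedule used below rests on the same idea. That principle alone does not control large steps or momentum. Momentum fails to help on some problems [12] and changes the scaling exponent on others [13]. The main new result here is a lower bound that covers all of these rules, at every sample size and with the exact constant.

Section II describes the model. Section III gives the sharp trade-off, and Section IV extends it locally to nonlinear networks. Section V evaluates the action in terms of the spectrum. Section VI determines the optimal test loss, and Section VII concludes. All proofs are in the Appendix.

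## II. Mathematical background

As in [1], the network computes $\alpha\cdot\phi(x)$, with parameters $\alpha\in\mathbb R^K$ and basis functions $\phi=(\phi_1,\dots,\phi_K)$. Except in Section IV, the parameters are trained directly, which is the case $G=I$ of [1]. The samples $(x_t,y_t)$, $1\le t\le N$, are independent copies of $(x,y)$, where

$$y=\bar\alpha\cdot\phi(x)+\xi,\qquad \mathbb E[\xi\mid x]=0,\qquad \mathbb E|\phi(x)|^4<\infty .$$

The architecture-dataset matrix and the diffusion matrix at the optimum are

$$A=\mathbb E[\phi\phi^T],\qquad D=\mathbb E[\xi^2\phi\phi^T].$$

Both are assumed finite and positive definite. Independent noise of variance $\sigma^2$, as in [1], gives $D=\sigma^2A$. Orthonormal coordinates are chosen so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ with $\lambda_1\ge\dots\ge\lambda_K$, and $\kappa=\lambda_1/\lambda_K$.

A *learning rule* starts from a deterministic $\alpha_0$ and performs

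$$\alpha_t=\alpha_{t-1}-\sum_{s\le t}c_{ts}\,g_s,\qquad g_s=\big(\alpha_{s-1}\cdot\phi(x_s)-y_s\big)\phi(x_s). \tag{1}$$

The real coefficients $c_{ts}$ may depend on $N$, on $\alpha_0$ and on the law of the data, but not on the samples. The rule is *positive* if all $c_{ts}\ge0$. No upper bound or stability condition is imposed. The following rules are positive, for arbitrary learning rates $\gamma_t\ge0$ and momenta $m_t\ge0$.

- Plain SGD has $c_{tt}=\gamma_t$ and all other coefficients zero.
- Heavy ball moves by $v_t=m_tv_{t-1}-\gamma_tg_t$, where $v_0=0$.
- Nesterov's method moves its query point by $m_{t+1}v_t-\gamma_tg_t$. Taking $m_{N+1}=0$ gives its usual output.
- Mini-batches of varying size are obtained by standing still until a batch is complete.
- Delayed gradients and nonnegative mixtures of momentum buffers also have the form (1) with $c_{ts}\ge 0$.

Iterate averaging is not positive, because passing from the last iterate to the average undoes part of the earlier steps.

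Write $\Delta_t=\alpha_t-\bar\alpha$ and $\Sigma=\operatorname{Cov}(\alpha_N)$. In [1] the variance itself serves as the measure of generalization capability. Here generalization is measured by the excess test loss $\mathcal E=\mathbb E[\Delta_N^TA\Delta_N]$, to which the variance contributes $\operatorname{tr}(A\Sigma)$.

Fix $Q=\operatorname{diag}(q_1,\dots,q_K)$ with $q_i>0$, and put $d_i=q_iD_{ii}$. For a function $z$ on the spectrum let $\|z\|^2=\sum_id_iz(\lambda_i)^2$. Define the Lagrangian and the action by

$$L(\tau)=\Big(\sum_i d_i\,e^{-2\lambda_i\tau}\Big)^{1/2},\qquad S(\Theta)=\int_0^\Theta L(\tau)\,d\tau,\qquad S_\infty=S(\infty). \tag{2}$$

Thus $S(\Theta)$ is the length of the gradient flow $X(\tau)=e^{-\tau A}A^{-1}Q^{1/2}$, $0\le\tau\le\Theta$, in the metric $\operatorname{tr}(dX^TD\,dX)$. It can be computed before training. Unless stated otherwise, $B$ denotes a constant that depends only on $Q$ and the law of the data, and may change from line to line.

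## III. Architecture, diffusion & variance

The gradient noise $\varepsilon_t=A\Delta_{t-1}-g_t$ is a martingale difference. Its conditional covariance is

$$D+C(\Delta_{t-1}),\qquad C(\Delta)=\operatorname{Cov}(\phi\phi^T\Delta)\succeq0. \tag{3}$$

Up to normalization, this is the decomposition of the diffusion matrix in [1]. The effect of the noise on the last iterate is described by polynomials in $\lambda$, defined backwards in time:

$$R_N=1,\qquad W_s=\sum_{t\ge s}c_{ts}R_t,\qquad R_{s-1}=R_s-\lambda W_s,\qquad P=R_0 . \tag{4}$$

**Identity 1:** (See A) Every learning rule satisfies

$$\Delta_N=P(A)\Delta_0+\sum_{s=1}^NW_s(A)\,\varepsilon_s . \tag{5}$$

Hence $\mathbb E\Delta_N=P(A)\Delta_0$ and

$$\Sigma=\Sigma^0+\sum_sW_s(A)\,\mathbb E[C(\Delta_{s-1})]\,W_s(A),\qquad \Sigma^0=\sum_sW_s(A)\,D\,W_s(A). \tag{6}$$

So $P(\lambda_K)$ is the fraction of the initial error that remains in the slowest direction. Gradient flow run for time $\Theta$ leaves the fraction $e^{-\lambda_K\Theta}$.

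The sum $\sum_s\|W_s\|$ is the length of the polygon with vertices $R_t/\lambda$. The next lemma says that, for a positive rule, this polygon is never shorter than the flow.

**Lemma 1:** (See B) Let $0<\Theta\le\infty$. Every positive rule with $|P(\lambda_K)|\le e^{-\lambda_K\Theta}$ satisfies

$$\sum_{s=1}^N\|W_s\|\ \ge\ S(\Theta).$$

**Theorem 1:** (See C)

*Part 1.* Let $N$ and $\alpha_0$ be arbitrary, let $0<\Theta\le\infty$, and assume:

*Condition 1:* The rule is positive.

*Condition 2:* $|P(\lambda_K)|\le e^{-\lambda_K\Theta}$.

Then:

1. The variance obeys
$$\operatorname{tr}(Q\Sigma)\ \ge\ \operatorname{tr}(Q\Sigma^0)\ \ge\ \frac{S(\Theta)^2}{N}. \tag{7}$$

2. If $D=\sigma^2A$, the determinant obeys
$$\det\Sigma\ \ge\ \Big(\frac{\sigma^2\,\Gamma(\Theta)}{N}\Big)^K\frac1{\det A}, \tag{8}$$
where
$$\Gamma(\Theta)=\frac1K\ \inf_{u_i>0,\ u_1\cdots u_K=1}\Big[\int_0^\Theta\Big(\sum_iu_i\lambda_i^2e^{-2\lambda_i\tau}\Big)^{1/2}d\tau\Big]^2 .$$

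*Part 2.* Let $0<\Theta<\infty$, and assume:

*Condition 3:* The rule is plain SGD with equal action per sample, that is,
$$\gamma_t=\tau_{t-1}-\tau_t,\qquad S(\tau_t)=\Big(1-\frac tN\Big)S(\Theta). \tag{9}$$

*Condition 4:* The number $n=N\big(S_\infty/S(\Theta)-1\big)$ is at least $\kappa$.

Then:

1. $0\le P(\lambda_i)\le e^{-\lambda_i\Theta}$ for every $i$. In particular, Conditions 1 and 2 hold.

2. The variance obeys
$$\operatorname{tr}(Q\Sigma)\le\frac{S(\Theta)^2}{N}\Big(1+B\,\frac{\log(N+1)+n|\Delta_0|^2}{N}\Big). \tag{10}$$

3. For every fixed $\Theta$, the constants $S(\Theta)^2$ in (7) and $\Gamma(\Theta)$ in (8) are best possible as $N\to\infty$ and $\Delta_0\to0$.

Since $S$ is strictly increasing, each gain in convergence raises the least possible variance by a known amount. Momentum, large steps and batch schedules cannot lower that amount.

Inequality (8) replaces the estimate $1/(\beta\det A)$ of [1], which cannot hold literally at a fixed temperature. For $K=1$ and $\phi\equiv\sqrt\lambda$, SGD with learning rate $\gamma$ and batch size $b$ has stationary variance $\gamma\sigma^2/(b(2-\gamma\lambda))$, and this stays bounded as $\lambda\to0$. The factor $1/\det A$ appears once the rule is required to converge. Theorem 1 also drops the negativity condition of [1], which for $G=I$ is never met because $A$ is a Gram matrix.

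## IV. Local analysis of nonlinear networks

Consider now a network with weights $w\in\mathbb R^K$ and any loss, and let $g(w;z)$ be the gradient on a sample $z$. The rule (1) is applied to $w$ with $g_s=g(w_{s-1};z_s)$ and independent, identically distributed $z_s$. Put $\Delta_t=w_t-\bar w$.

**Corollary 1:** (See D) Suppose that, for $w$ in a ball around $\bar w$,

$$|\mathbb Eg(w;z)-A(w-\bar w)|\le M|w-\bar w|^2,\qquad \|g(w;z)-g(\bar w;z)\|_{L^4}\le M|w-\bar w| .$$

Suppose also that $\|g(\bar w;z)\|_{L^4}\le M$, and that $A$ and $D=\operatorname{Cov}g(\bar w;z)$ are symmetric positive definite. Consider positive rules with $\max_s\sum_tc_{ts}=O(1/N)$ and $|\Delta_0|=O(N^{-1/2})$. Then

$$\Delta_N=P(A)\Delta_0+Z_N+O_{\mathbb P}(1/N),$$

where $Z_N$ is centered and has covariance $\Sigma^0$. Under Condition 2, $N\operatorname{tr}(Q\Sigma^0)\ge S(\Theta)^2$. For fixed finite $\Theta$, the schedule (9) gives equality in the limit.

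The same action therefore governs the leading fluctuations near a nondegenerate minimum of a smooth network, even when the model is misspecified.

## V. Length of the learning trajectory

Take $D=\sigma^2A$ and $Q=A$. Then $S_\infty=\sigma\ell$, where

$$\ell=\int_0^\infty\Big(\sum_i\lambda_i^2e^{-2\lambda_i\tau}\Big)^{1/2}d\tau \tag{11}$$

is the Euclidean length of the curve $\tau\mapsto(e^{-\lambda_1\tau},\dots,e^{-\lambda_K\tau})$. For $K=2$ and $\kappa=2$ the curve is an arc of a parabola, and $\ell^2=2.187\ldots$

Gupta *et al* [14] showed that the worst ratio of length to distance for gradient flow on a quadratic has order $\min\{\sqrt K,\sqrt{\log\kappa}\}$. The orders in items 3 and 4 below are therefore theirs. The lemma supplies the leading constant for the curve in (11).

**Lemma 2:** (See E)

1. $K\le\ell^2\le K^2$, and $\ell^2=K$ exactly when $A$ is a multiple of the identity.

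2. If $s_j$ is the number of eigenvalues in $[2^j\lambda_K,2^{j+1}\lambda_K)$, then
$$0.23\sum_j\sqrt{s_j}\ \le\ \ell\ \le\ 1.26\sum_j\sqrt{s_j}.$$

3. Uniformly in $K$, $\ell^2/K\le\frac14\log\kappa+O(\log\log\kappa)$ as $\kappa\to\infty$.

4. If the eigenvalues form a geometric progression with $\kappa>1$, then
$$\frac{\ell^2}{K}\ \ge\ \frac14\cdot\frac{K\log\kappa}{K+\log\kappa}.$$

## VI. Complexity-Action identity

In this section $Q=A$. Let $\rho^2=\lambda_K\Delta_{0,K}^2$ be the initial excess loss in the slowest direction, and let $\mathcal E_N^*$ be the infimum of $\mathcal E$ over all positive rules with $N$ samples.

**Theorem 2:** (See F) If $\rho>0$, then for every $N\ge1$,

$$\frac{S_\infty^2}{N+S_\infty^2/\rho^2}\ \le\ \mathcal E_N^*\ \le\ \frac{S_\infty^2}{N}+B\,(1+|\Delta_0|^2)\,\frac{\log(N+1)}{N^2}. \tag{12}$$

The upper bound is achieved by plain SGD. In particular $N\mathcal E_N^*\to S_\infty^2$. For any $k\le K$, the lower bound also holds with $S_\infty$ and $\rho$ computed from the first $k$ coordinates only.

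Suppose the noise is independent and Gaussian. In the spirit of [1], let the complexity $\mathcal C$ be the expected Kullback-Leibler divergence between the laws of $(x,y)$ under $\alpha_N$ and under $\bar\alpha$. Then $\mathcal C=\mathcal E/(2\sigma^2)$, and (12) gives

$$\lim_{N\to\infty}\ 2\sigma^2N\inf_{\text{positive rules}}\mathcal C\ =\ S_\infty^2 .$$

This is a rigorous counterpart of the Complexity-Action relation of [1]. The action here keeps only the diffusion term of theirs, and the relation is quadratic.

For $D=\sigma^2A$, Theorem 2 and Lemma 2 have three consequences as $N\to\infty$.

- A positive rule can match iterate averaging only when $A$ is isotropic.
- The bound of Pan *et al* [6] is optimal up to an absolute constant for every spectrum, even when momentum is allowed.
- Over all problems with condition number $\kappa$ and $\rho>0$,
$$\sup_{K,A}\ \lim_{N\to\infty}\frac{\mathcal E_N^*}{\sigma^2K/N}=\frac14\log\kappa+O(\log\log\kappa).$$

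The lower bound in (12) has no hidden constant, so it also applies when the problem grows with $N$.

**Corollary 2:** (See G) Let $\phi_i=\pm\sqrt{\lambda_i}$ with independent fair signs, let the noise be independent with $\sigma=1$, and let $N$ be sufficiently large.

1. If $\log N\le K\le N^{1/4}$, there is such a problem with $|\phi|\le1$ and $|\Delta_0|=1$ on which every positive rule has $\mathcal E\ge K\log N/(21N)$.

2. Let $\lambda_i=\bar\alpha_i^2=2^{-i}$, $\alpha_0=0$ and $K\ge\log_2N$. Every positive rule has $\mathcal E\ge c(\log N)^2/N$, with an absolute constant $c>0$. A projection estimator has excess loss $O(\log N/N)$.

Item 1 shows that the factor $\log N$ in the bound of Ge *et al* [5] is necessary. Item 2 shows that the removal of logarithms obtained for power-law spectra in [8] does not extend to exponentially decaying spectra.

## VII. Conclusion

For positive learning rules, the least variance compatible with a given amount of convergence is, to leading order, the squared action divided by the number of samples. This determines the optimal last-iterate test loss with its exact constant. When the noise is independent and $A$ is anisotropic, a rule of the form (1) needs negative coefficients to be statistically efficient.

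The lower bounds for the linear model hold for every $N$. The upper bounds match them when $N$ is large for the given problem, so momentum may still help at smaller $N$. The nonlinear result is local. Coefficients that adapt to the samples, as in Adam, and repeated passes over the data are not covered.

## Appendix

### A. Identity 1

*Proof:* With $\phi=\phi(x_t)$, the noise is $\varepsilon_t=\xi_t\phi-(\phi\phi^T-A)\Delta_{t-1}$. It is square integrable by induction on $t$. Given the past, its two terms are centered, and they are uncorrelated because $\mathbb E[\xi\mid x]=0$. This proves (3).

Evaluate all polynomials at $A$. By (1) and (4),

$$R_t\Delta_t-R_{t-1}\Delta_{t-1}=-\sum_{s\le t}c_{ts}R_t\,g_s+W_tA\Delta_{t-1}.$$

Summing over $t$ and exchanging the order of summation gives

$$\Delta_N-P\Delta_0=\sum_sW_s(A\Delta_{s-1}-g_s).$$

This is (5), and its derivation is valid for any vectors $g_s$. Equation (6) follows from (3) and the orthogonality of martingale differences. ∎

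### B. Lemma 1

*Proof:*

*Step 1: the relative step increases with the eigenvalue.* This step is a discrete comparison argument of the kind used for delay equations [15]. Let

$$I_t=\{\lambda>0:\ R_u(\lambda)>0\text{ for all }t\le u\le N\}.$$

The claim is that $I_t$ is an initial interval of $(0,\infty)$, and that $R_u/R_t$ is nondecreasing on $I_t$ for every $u\ge t$.

The claim is clear for $t=N$. Suppose it holds for some $t\ge1$. Since the rule is positive,

$$a_t:=\frac{W_t}{R_t}=\sum_{u\ge t}c_{ut}\frac{R_u}{R_t}$$

is nonnegative and nondecreasing on $I_t$. On that interval $R_{t-1}=R_t(1-\lambda a_t)$, and $1-\lambda a_t$ is nonincreasing. So $I_{t-1}=\{\lambda\in I_t:\lambda a_t(\lambda)<1\}$ is an initial interval. On $I_{t-1}$, for $u\ge t$,

$$\frac{R_u}{R_{t-1}}=\frac{R_u}{R_t}\cdot\frac1{1-\lambda a_t}$$

is a product of positive nondecreasing functions. The claim follows by downward induction.

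Put $p_t=R_t\mathbf 1_{I_t}$, and set $a_t=0$ outside $I_t$. Then

$$p_N=1,\qquad p_{t-1}=p_t\,(1-\lambda a_t)_+,\qquad \|a_tp_t\|\le\|W_t\|. \tag{13}$$

*Step 2: one step shortens the remaining flow by at most its own length.* Define

$$V(p)=\int_0^\infty\|e^{-\lambda\tau}p\|\,d\tau .$$

The aim is to show

$$V(p_t)-V(p_{t-1})\le\|a_tp_t\|. \tag{14}$$

This is trivial if $p_t$ vanishes on the spectrum. Otherwise, restrict all sums to the indices $i$ with $\lambda_i\in I_t$, and write

$$\pi_i=d_i\,p_t(\lambda_i)^2,\qquad b_i=a_t(\lambda_i),\qquad h(\tau)=\Big(\sum_i\pi_ie^{-2\lambda_i\tau}\Big)^{1/2}.$$

The Cauchy-Schwarz inequality and $(1-z)_+\ge1-z$ give

$$\|e^{-\lambda\tau}p_{t-1}\|\ \ge\ \frac{\sum_i\pi_i(1-\lambda_ib_i)_+\,e^{-2\lambda_i\tau}}{h(\tau)}\ \ge\ h(\tau)-\sum_i\pi_ib_i\frac{\lambda_ie^{-2\lambda_i\tau}}{h(\tau)} .$$

Integrating over $\tau$,

$$V(p_t)-V(p_{t-1})\le\sum_i\pi_ib_iF_i,\qquad F_i=\int_0^\infty\frac{\lambda_ie^{-2\lambda_i\tau}}{h(\tau)}\,d\tau=\int_0^\infty\frac{e^{-2u}}{h(u/\lambda_i)}\,du .$$

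Each $F_i$ is finite, since $h(\tau)\ge\sqrt{\pi_i}\,e^{-\lambda_i\tau}$. Moreover,

$$\sum_i\pi_iF_i=\int_0^\infty-h'(\tau)\,d\tau=\Big(\sum_i\pi_i\Big)^{1/2}.$$

As $h$ is decreasing, the second formula for $F_i$ shows that $F_i$ is a nonincreasing function of $\lambda_i$. By Step 1, $b_i$ is a nondecreasing function of $\lambda_i$. Hence $\sum_{i,j}\pi_i\pi_j(b_i-b_j)(F_i-F_j)\le0$, which is Chebyshev's sum inequality. Therefore

$$\sum_i\pi_ib_iF_i\ \le\ \frac{\big(\sum_i\pi_ib_i\big)\big(\sum_i\pi_iF_i\big)}{\sum_i\pi_i}=\frac{\sum_i\pi_ib_i}{(\sum_i\pi_i)^{1/2}}\ \le\ \Big(\sum_i\pi_ib_i^2\Big)^{1/2}.$$

The right side is $\|a_tp_t\|$, so (14) holds.

*Step 3: the endpoint.* The claim is that $p_0(\lambda_i)\le e^{-\lambda_i\Theta}$ for all $i$. This is clear if $\lambda_i\notin I_0$. If $\lambda_i\in I_0$, then $\lambda_K\in I_0$ as well. Step 1 and Bernoulli's inequality give

$$0<1-\lambda_ia_t(\lambda_i)\le1-\lambda_ia_t(\lambda_K)\le\big(1-\lambda_Ka_t(\lambda_K)\big)^{\lambda_i/\lambda_K}.$$

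Multiplying over $t$ gives $p_0(\lambda_i)\le P(\lambda_K)^{\lambda_i/\lambda_K}\le e^{-\lambda_i\Theta}$.

Since $p_0\ge0$, it follows that $V(p_0)\le S_\infty-S(\Theta)$. Also $V(p_N)=S_\infty$. Summing (14) over $t$ and using (13) proves the lemma. ∎

### C. Theorem 1

*Proof of Part 1:* By (6), $\Sigma\succeq\Sigma^0$. By the Cauchy-Schwarz inequality and Lemma 1,

$$\operatorname{tr}(Q\Sigma^0)=\sum_s\|W_s\|^2\ge\frac1N\Big(\sum_s\|W_s\|\Big)^2\ge\frac{S(\Theta)^2}N .$$

Now let $D=\sigma^2A$, so that $\Sigma^0$ is diagonal. Since $\Theta>0$, some polynomial $W_s$ is nonzero. By (4), the nonzero one with the largest index is a positive constant. Hence $\Sigma^0\succ0$. Choose

$$u_i=\frac{\det(A\Sigma^0)^{1/K}}{\lambda_i\Sigma^0_{ii}},\qquad q_i=u_i\lambda_i .$$

Then $\prod_iu_i=1$ and $d_i=\sigma^2u_i\lambda_i^2$, so (7) gives

$$K\det(A\Sigma^0)^{1/K}=\operatorname{tr}(Q\Sigma^0)\ge K\sigma^2\,\Gamma(\Theta)/N .$$

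Since $\det\Sigma\ge\det\Sigma^0$, this proves (8).

*Proof of Part 2:* Let $T(\tau)=\int_\tau^\infty L$. From (2), for $u\ge0$,

$$e^{-\lambda_1u}L(\tau)\le L(\tau+u)\le e^{-\lambda_Ku}L(\tau),\qquad L(\tau)\ge\sqrt{d_K}\,e^{-\lambda_K\tau}.$$

Integrating these bounds gives

$$\lambda_KT(\tau)\le L(\tau),\qquad \frac{\sqrt{d_K}}{\lambda_K}\,e^{-\lambda_K\tau}\le T(\tau)\le S_\infty e^{-\lambda_K\tau}. \tag{15}$$

Put $\delta=S(\Theta)/N=S_\infty/(N+n)$. Then $\tau_0=\Theta$, $\tau_N=0$ and $T(\tau_t)=(n+t)\delta$. Since $L$ is decreasing,

$$\delta=\int_{\tau_t}^{\tau_{t-1}}L\ \ge\ \gamma_tL(\tau_{t-1})\ \ge\ \gamma_t\lambda_K(n+t-1)\,\delta .$$

Together with $n\ge\kappa$ and (15), this yields

$$\gamma_t\le\frac1{\lambda_K(n+t-1)}\le\frac1{\lambda_1},\qquad e^{-\lambda_K(\tau_s-\tau_t)}\le B\,\frac{n+s}{n+t}\quad(s\le t). \tag{16}$$

For plain SGD, $R_t=\prod_{j>t}(1-\gamma_j\lambda)$ and $W_t=\gamma_tR_t$. By (16), $0\le R_t(\lambda_i)\le e^{-\lambda_i\tau_t}$. The case $t=0$ is item 1. It also follows that

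$$\|W_t\|^2\le\gamma_t^2L(\tau_t)^2\le e^{2\lambda_1\gamma_t}\delta^2\le(1+B/t)\,\delta^2 . \tag{17}$$

It remains to bound the term containing $C$ in (6). Let $E_t=\mathbb E|\Delta_t|^2$. Since $\Delta_t=(I-\gamma_tA)\Delta_{t-1}+\gamma_t\varepsilon_t$, $\operatorname{tr}C(\Delta)\le|\Delta|^2\,\mathbb E|\phi|^4$ and $\gamma_t\lambda_1\le1$,

$$E_t\le e^{-2\lambda_K\gamma_t}(1+B\gamma_t^2)E_{t-1}+B\gamma_t^2 .$$

By (16), $\sum_t\gamma_t^2\le2/\lambda_K^2$, so the product of the factors $1+B\gamma_t^2$ is bounded. Unrolling the recursion and using (16) again,

$$E_t\le B\,\frac{n^2|\Delta_0|^2+\sum_{s=1}^t\gamma_s^2(n+s)^2}{(n+t)^2}\le B\,\frac{n^2|\Delta_0|^2+t}{(n+t)^2}.$$

Hence $\sum_{t<N}E_t\le B\big(n|\Delta_0|^2+\log(N+1)\big)$. As $D\succ0$, one has $C(\Delta)\preceq B|\Delta|^2D$. Now (6) and (17) give

$$\operatorname{tr}(Q\Sigma)\le\delta^2\sum_{t=1}^N\Big(1+\frac Bt\Big)(1+BE_{t-1})\le\delta^2\Big(N+B\log(N+1)+Bn|\Delta_0|^2\Big).$$

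This is (10).

For fixed $\Theta$, the ratio $n/N$ is a positive constant. So Condition 4 holds for large $N$, and (7) and (10) give $N\operatorname{tr}(Q\Sigma)\to S(\Theta)^2$ when $\Delta_0\to0$.

For the determinant, take any $u$ admissible in the definition of $\Gamma$, and use (9) with $q_i=u_i\lambda_i$. The arithmetic-geometric mean inequality gives

$$K\det(A\Sigma)^{1/K}=K\det(Q\Sigma)^{1/K}\le\operatorname{tr}(Q\Sigma).$$

Letting $N\to\infty$, and then taking $u$ along a minimizing sequence, shows that $\Gamma(\Theta)$ cannot be increased. ∎

### D. Corollary 1

*Proof:* Here $B$ may also depend on the ball and on the constants in the hypotheses. The first hypothesis gives $\mathbb Eg(\bar w;z)=0$. Outside the ball, replace $g(w;z)$ by $A(w-\bar w)+g(\bar w;z)$. After enlarging $M$, the hypotheses then hold everywhere. Consider this modified process first.

By (1), $\Delta_t=\Delta_0-\sum_{s\le t}h_{ts}g_s$, where $0\le h_{ts}=\sum_{u=s}^tc_{us}\le B/N$. Let $U_t=\|\Delta_t\|_{L^4}$. The conditional mean of $g_s$ has $L^4$ norm at most $MU_{s-1}$. Its centered part has $L^4$ norm at most $2M(1+U_{s-1})$.

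Burkholder's inequality [16] implies $\|\sum_sX_s\|_{L^4}^2\le B\sum_s\|X_s\|_{L^4}^2$ for martingale differences $X_s$. Therefore

$$U_t^2\le\frac BN+\frac BN\sum_{s<t}U_s^2 ,$$

and the discrete Gronwall inequality gives $U_t^2\le B/N$. By Markov's inequality for the fourth moment and a union bound, the process leaves the ball with probability $O(1/N)$. Outside this event it coincides with the original process.

Formula (5) is algebraic, so it still holds. With $Z_N=-\sum_sW_s(A)\,g(\bar w;z_s)$ it reads

$$\Delta_N-P(A)\Delta_0-Z_N=-\sum_sW_s(A)\,r_s,\qquad r_s=g_s-A\Delta_{s-1}-g(\bar w;z_s).$$

The conditional mean of $r_s$ has $L^2$ norm at most $MU_{s-1}^2\le B/N$. Its centered part has $L^2$ norm at most $B/\sqrt N$.

At each eigenvalue, (4) gives $|W_s|\le(B/N)\max_{t\ge s}|R_t|$. By induction $\max_t|R_t|\le(1+\lambda_1B/N)^N$, so $|W_s|\le B/N$ with a new constant. The triangle inequality for the conditional means and orthogonality for the centered parts now bound the right side by $B/N$ in $L^2$.

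The covariance of $Z_N$ is $\Sigma^0$, and the proof of the second inequality in (7) applies unchanged. For fixed $\Theta$, the schedule (9) has $\gamma_t=O(1/N)$ by (16), and (17) gives equality in the limit. ∎

### E. Lemma 2

*Proof:*

1. The curve joins $(1,\dots,1)$ to the origin, so $\ell\ge\sqrt K$. Equality holds exactly when it is a segment, that is, when all eigenvalues agree. Each coordinate has total variation 1, so $\ell\le K$.

2. On the time interval $[2^{-j-1}/\lambda_K,\,2^{-j}/\lambda_K]$, each of the $s_j$ coordinates in band $j$ decreases by $e^{-u/2}-e^{-u}$ for some $u\in[1,2)$. This is at least $0.23$, so that piece of the curve has length at least $0.23\sqrt{s_j}$. The intervals do not overlap, which gives the lower bound. Splitting the sum in (11) into bands and rescaling time in each gives
$$\ell\le\sum_j\sqrt{s_j}\int_0^\infty\max_{1\le\lambda\le2}\lambda e^{-\lambda\tau}\,d\tau=\Big(1+\frac{\log2}e\Big)\sum_j\sqrt{s_j}.$$

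3. Let $0<\epsilon<1$, $a=\epsilon/\lambda_1$, $b=\epsilon\lambda_K$ and $\omega(\tau)=(\tau+a)(1+b\tau)$. Then
$$\int_0^\infty\frac{d\tau}{\omega}=\frac{\log(1/ab)}{1-ab},\qquad \int_0^\infty\omega\,\lambda_i^2e^{-2\lambda_i\tau}d\tau=\frac{a\lambda_i}2+\frac{1+ab}4+\frac b{4\lambda_i}\le\frac{1+4\epsilon}4 .$$
The Cauchy-Schwarz inequality gives
$$\ell^2\le\frac K4\cdot\frac{1+4\epsilon}{1-\epsilon^2}\Big(\log\kappa+2\log\frac1\epsilon\Big).$$
Take $\epsilon=1/\log\kappa$.

4. The function $f(s)=e^{2s}\exp(-2e^s)$ on $\mathbb R$ is unimodal, has integral $1/4$, and has maximum $e^{-2}<1/4$. Put $H(s)=\sum_if(s+\log\lambda_i)$. The substitution $\tau=e^s$ gives $\ell=\int\sqrt H$, and $\int H=K/4$.

   The points $\log\lambda_i$ have spacing $\eta=\log\kappa/(K-1)$. An interval of length $l$ contains at most $l/\eta+1$ of them. Applying this to the superlevel sets of $f$ and integrating over the level gives
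$$H\le\frac1{4\eta}+\frac14\le\frac{K+\log\kappa}{4\log\kappa}.$$
The claim follows from $\ell\ge(\int H)/\sqrt{\sup H}$. ∎

### F. Theorem 2

*Proof:* By Identity 1,

$$\mathcal E=\sum_i\lambda_iP(\lambda_i)^2\Delta_{0,i}^2+\operatorname{tr}(A\Sigma). \tag{18}$$

Let $r=|P(\lambda_K)|$. If $r\ge1$, then $\mathcal E\ge\rho^2$, which implies the lower bound. Otherwise define $\Theta\in(0,\infty]$ by $e^{-\lambda_K\Theta}=r$. By (15), $S(\Theta)\ge(1-r)S_\infty$. So (7) and the Cauchy-Schwarz inequality give

$$\mathcal E\ge\rho^2r^2+\frac{S_\infty^2}N(1-r)^2\ge\Big(\frac1{\rho^2}+\frac N{S_\infty^2}\Big)^{-1}.$$

For the version with $k$ coordinates, discard the terms with $i>k$ in (18) and in $\operatorname{tr}(A\Sigma^0)$. Lemma 1 and (15) involve only the polynomials (4) and the numbers $\lambda_i,d_i$, so they apply to the shorter list.

For the upper bound, use (9) with $\Theta$ chosen so that $n=\kappa$. Taking $s=0$ and $t=N$ in (16) gives $e^{-\lambda_K\Theta}\le B/N$. The first term of (18) is then at most $B|\Delta_0|^2/N^2$. The second is bounded by (10) and $S(\Theta)\le S_\infty$. ∎

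### G. Corollary 2

*Proof:*

1. Take a geometric spectrum with $\lambda_1=1/K$ and $\kappa=N^{1/4}$, and let $\Delta_0$ be the last coordinate vector. Then $|\phi|\le1$ and $\rho^{-2}=K\kappa\le\sqrt N$. By item 3 of Lemma 2, $\ell^2/\rho^2=O(N^{3/4}\log N)=o(N)$. Since $\log\kappa\le K/4$, item 4 gives $\ell^2\ge K\log N/20$. Now apply (12).

2. Apply Theorem 2 to the first $k=\lfloor\frac14\log_2N\rfloor$ coordinates. For these, $\rho^2=4^{-k}\ge N^{-1/2}$, and items 1 and 4 of Lemma 2 show that $\ell^2$ has order $k^2$. This gives the lower bound.

   For the upper bound, set $\hat\alpha_i=(N\lambda_i)^{-1}\sum_ty_t\phi_i(x_t)$ for $i\le\log_2N$, and $\hat\alpha_i=0$ otherwise. Each retained coordinate is unbiased and contributes at most $\mathbb E[y^2]/N\le2/N$ to the excess loss. The other coordinates contribute $\sum_{i>\log_2N}4^{-i}=O(N^{-2})$. ∎
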